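# The worst-case cost of not knowing the eigenvalue in preconditioned eigensolvers at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Preconditioned eigensolvers are often compared with an ideal method, the preconditioned conjugate gradient iteration for the singular system in which the exact eigenvalue is given. We determine what it costs not to be given the eigenvalue. The setting is the smallest eigenvalue of a Hermitian positive definite pencil, with a fixed relative gap, a preconditioner of fixed quality, a good starting vector and exact arithmetic. Suppose that the ideal method reaches relative accuracy $\varepsilon$ in $m$ steps, where $m$ is large and $\log(1/\varepsilon)$ exceeds a fixed power of $m$. Then $\Theta(m\min\{m,\log\log(1/\varepsilon)\})$ matrix-vector products are sufficient and, in the worst case, necessary. The lower bound holds for all adaptive randomized algorithms. Hence no form of tuning, subspace acceleration or two-sided iteration stays within a constant factor of the ideal method on all such problems. The best possible factor has order $\log\log(1/\varepsilon)$, and a simple inner-outer iteration attains it.

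## 1 Motivation

We consider the generalized eigenvalue problem

$$Ax=\lambda Mx,\qquad A,M\in\mathbb C^{n\times n},\tag{1}$$

where $A$ is available through matrix-vector products and a preconditioner $P$ is given. Inexact inverse iteration, Rayleigh quotient iteration and the Jacobi-Davidson method replace (1) by a sequence of shifted linear systems. Much of their theory aims to make the whole sequence about as cheap as one system. Tuned preconditioners [9] serve this purpose. For inverse iteration they keep the bound on the number of inner steps from growing, so that accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ products. Freitag and Kürschner [8] carried tuning over to the two-sided methods of [11], where the forward and adjoint systems are solved together. They left its combination with subspace acceleration for future work.

This raises the question of how far such devices can go. A natural limit is the cost of the single linear system

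$$(A-\lambda M)u=0\tag{2}$$

with $\lambda$ known. Knyazev [12] proposed the preconditioned conjugate gradient method (PCG) for (2) as a benchmark, and Stathopoulos [19] used a similar one. Both report that good eigensolvers often come close to it. There are also methods with provable convergence factors of conjugate gradient type [17]. Such factors do not capture the gain from a clustered spectrum, however, which is often the reason for using a preconditioner. Can an eigensolver match the *actual* step count of the benchmark, at least up to a constant factor?

We show that it cannot, and we find the order of the unavoidable loss. If the benchmark needs $m$ steps, the worst-case cost of (1) has order

$$m\cdot\min\{m,\ \log\log(1/\varepsilon)\}.$$

This holds for well-conditioned Hermitian definite problems, large $m$ and $\log(1/\varepsilon)\ge m^C$. Theorem 1 gives the precise statement. In effect, each step of a superlinearly convergent outer iteration must be paid for with a new inner solve, until about $m^2$ products have been made.

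Lower bounds for randomized matrix-vector algorithms are known for eigenvalue problems [18, 3] and for linear systems [3, 7, 5]; see also [6]. They are expressed through gaps, condition numbers, dimensions or polynomial approximation on a spectral set, and they do not separate (1) from (2). Without preconditioning and with $M=I$ there is no separation, since Krylov subspaces are shift invariant. Limits on the order of convergence are classical in root finding [14], and an additive term $\log\log(1/\varepsilon)$ is necessary in second-order optimization [1]. Here that term multiplies the cost of a solve, although the algorithm may interleave its solves and reuse every vector. We borrow from [18, 3, 7] the device of revealing a random matrix one product at a time.

Section 2 states the main results. Section 3 proves the upper bounds, which are elementary. Section 4 proves the lower bound, which is the main contribution.

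**Notation used in this paper** The Euclidean vector norm and its operator norm are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|u\|_A^2=u^HAu$. For a polynomial, $\|f\|$ is the Euclidean norm of its coefficients. We put

$$\rho(u)=\frac{u^HAu}{u^HMu},\qquad T(z)=P^{-1}(A-zM),\qquad \mathcal K_j(T,b)=\operatorname{span}\{b,\dots,T^{j-1}b\}.$$

The Lebesgue measure of $Z\subset\mathbb R$ is $|Z|$. Logarithms without a subscript are natural.

## 2 The ideal method and the cost of an eigensolver

Fix $\kappa\ge6$ and $0<\gamma\le1/4$. Let $A,M,P$ be Hermitian positive definite. Denote by $\lambda<\lambda_2$ the two smallest eigenvalues of (1), and by $x$ an eigenvector for $\lambda$. A problem $(A,M,P,b)$ of any dimension is *admissible* if

$$P\preceq A\preceq\kappa P,\qquad \lambda_2\ge(1+\gamma)\lambda,\qquad \tan\angle_A(b,x)\le\frac{\gamma}{2\kappa}.\tag{3}$$

The *ideal method* is PCG for (2), started from $b$. Its $j$th iterate $u_j$ minimizes $u^H(A-\lambda M)u$ over all $u=p(T(\lambda))b$ with $\deg p\le j$ and $p(0)=1$. It *reaches accuracy $\varepsilon$ in $m$ steps* if $\rho(u_j)\le(1+\varepsilon)\lambda$ for some $j\le m$.

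An *algorithm* is given $M$, $P$, $b$, $m$, $\varepsilon$, $\kappa$ and $\gamma$ explicitly. It requests products $Aq_1,Aq_2,\dots$ and returns a number $\hat\lambda$. Each $q_t$, and the output, may be any Borel function of the given data, the earlier products and a random seed. Only the products with $A$ are counted.

This model contains tuned preconditioners of any rank, Krylov recycling and subspace acceleration with unlimited memory. Since $A^H=A$, it also contains two-sided methods.

Let $N(m,\varepsilon)$ be the least number of products with which some algorithm achieves $|\hat\lambda-\lambda|\le\varepsilon\lambda$, with probability at least $2/3$, on every admissible problem for which the ideal method reaches accuracy $\varepsilon$ in $m$ steps.

**Theorem 1** (Cost of not knowing the eigenvalue). *There are $c,C>0$, depending only on $\kappa$ and $\gamma$, such that for $m\ge C$ and $\log(1/\varepsilon)\ge m^C$,*

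$$c\,m\min\{m,\log\log(1/\varepsilon)\}\le N(m,\varepsilon)\le C\,m\min\{m,\log\log(1/\varepsilon)\}.$$

*The upper bound holds for all $m\ge1$ and $\varepsilon\le1/64$, with deterministic algorithms.*

**Corollary 2.** *The optimal overhead $\sup_m N(m,\varepsilon)/m$ is $\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$. The optimal bound independent of the accuracy, $\sup_{\varepsilon\le1/64}N(m,\varepsilon)$, is $\Theta(m^2)$ as $m\to\infty$.*

*Proof.* For the first lower bound take $m=\lceil\log\log(1/\varepsilon)\rceil$. For the second let $\varepsilon\to0$. □

The lower bound comes from problems on which the ideal method terminates exactly, whatever the starting vector.

**Theorem 3** (Lower bound). *There are absolute constants $c,C>0$ with the following property. For every $m\ge C$ there is a distribution of Hermitian problems of dimension $m^4+1$ such that*

1. *$P=I$, and $M$ is a fixed diagonal matrix with entries $1$ and $2$;*
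2. *$I\preceq A\preceq6I$ and $\lambda_2\ge\frac54\lambda$;*
3. *$A-\lambda M$ has exactly $m$ distinct nonzero eigenvalues, all in $[1,2]$;*
4. *with probability at least $1-m^{-2}$, the vector $b$ is within $1/m$ of a unit eigenvector for $\lambda$.*

*If $\log(1/\varepsilon)\ge m^C$, every algorithm that makes at most $c\,m\min\{m,\log\log(1/\varepsilon)\}$ products achieves $|\hat\lambda-\lambda|\le\varepsilon\lambda$ with probability at most $C/m$.*

For large $m$, properties 1–4 give (3) with probability at least $1-m^{-2}$, and PCG terminates in $m$ steps. So Theorem 3 implies the lower bound in Theorem 1. Since $M$ is known, the congruence with $M^{-1/2}$ gives the same bound for the standard eigenproblem with a diagonal preconditioner.

## 3 Upper bounds from Krylov subspaces with variable shifts

### 3.1 All shifts at once

The following subspace is familiar from two-parameter moment matching [20]. Put $s_{0,0}=b$, let $s_{j,i}=0$ unless $0\le i\le j$, and define

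$$s_{j+1,i}=P^{-1}As_{j,i}-P^{-1}Ms_{j,i-1}.$$

Then $T(z)^jb=\sum_iz^is_{j,i}$. The span of the $s_{j,i}$ with $j\le m$ therefore contains $\mathcal K_{m+1}(T(z),b)$ for every $z$. In particular, it contains the iterates of the ideal method. The Rayleigh-Ritz procedure on this span gives

$$N(m,\varepsilon)\le\tfrac12(m+1)(m+2).\tag{4}$$

### 3.2 An inner-outer iteration

We use preconditioned inverse iteration,

$$u'=u-(\kappa P)^{-1}\bigl(Au-\rho(u)Mu\bigr).\tag{5}$$

Knyazev and Neymeyr [13] proved that, if $P\preceq A\preceq\kappa P$ and $\rho(u)<\lambda_2$, then $\rho(u')\le\rho(u)$ and

$$\frac{\rho(u')-\lambda}{\lambda_2-\rho(u')}\le q^2\,\frac{\rho(u)-\lambda}{\lambda_2-\rho(u)},\qquad q=1-\frac1\kappa\Bigl(1-\frac\lambda{\lambda_2}\Bigr).$$

Thus $j$ steps multiply $\rho(u)-\lambda$ by at most $2q^{2j}$, provided that $\rho(u)\le(\lambda+\lambda_2)/2$. By (3) this condition holds for $u=b$.

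Algorithm 1 is a variant of the methods in [15, 10]. It differs from them in starting every inner iteration from the original vector $b$.

> **Algorithm 1:** Inner-outer iteration with a fixed inner starting vector
>
> **Input:** an admissible problem, $m$ and $\varepsilon$. **Output:** an approximate eigenvalue $\rho(u)$.
>
> 1. Obtain $u$ from $b$ by $Cm$ steps of (5).
> 2. Repeat $\lceil\log_2\log(1/\varepsilon)\rceil$ times: set $\theta=\rho(u)$, find a minimizer $v$ of $\rho$ on $\mathcal K_{m+1}(T(\theta),b)$, and replace $u$ by $v$ if $\rho(v)<\theta$.
> 3. Apply $C$ further steps of (5) to $u$.

**Theorem 4** (Cost of the inner-outer iteration). *Let $\varepsilon\le1/64$, and let the problem be admissible. If the ideal method reaches accuracy $\varepsilon$ in $m$ steps, then Algorithm 1 with a suitable $C=C(\kappa,\gamma)$ returns $\rho(u)\le(1+\varepsilon)\lambda$. It makes $(m+1)\log_2\log(1/\varepsilon)+O(m)$ products.*

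*Proof.* Scale so that $\|x\|_A=1$ and $b=x+y$ with $y\perp_Ax$. The matrix $T(\lambda)$ is self-adjoint in the $P$-inner product. By the minimax principle, its nonzero eigenvalues lie in $[\gamma/2,\kappa]$.

The successful ideal iterate is $u_*=p(T(\lambda))b$, where $\deg p\le m$, $p(0)=1$ and the roots of $p$ lie in $[\gamma/2,\kappa]$. Since $x^HPu_*=x^HPb$,

$$\|u_*\|_A\ge\|u_*\|_P\ge\|x\|_P-\|y\|_P\ge\frac1{2\sqrt\kappa}.$$

Let $\theta=(1+\eta)\lambda$ with $0\le\eta\le1$. From $\lambda M\preceq\kappa P$ we get $\|T(\theta)-T(\lambda)\|_P\le\kappa\eta$. Changing the factors of $p$ one at a time shows that $\tilde u=p(T(\theta))b$ satisfies

$$\|\tilde u-u_*\|_A\le C_0^m\eta\,\|u_*\|_A,\qquad C_0=C_0(\kappa,\gamma)\ge1.$$

Put $s(u)^2=u^H(A-\lambda M)u/u^HAu=1-\lambda/\rho(u)$. If $C_0^m\eta\le1/8$, the triangle inequality gives $s(\tilde u)\le2(\sqrt\varepsilon+C_0^m\eta)\le1/2$. Hence the next relative error $\eta_+\le\eta$ satisfies

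$$\eta_+\le2s(\tilde u)^2\le\max\{32\varepsilon,\ \Gamma\eta^2\},\qquad\Gamma=32C_0^{2m}.$$

Step 1 ensures $\Gamma\eta\le1/3$. After $k$ outer steps we then have $\eta\le\max\{32\varepsilon,3^{-2^k}\}$. Step 3 removes the factor $32$. □

Together with (4), this proves the upper bound in Theorem 1.

### 3.3 Preconditioners that give termination at every shift

One might look for hard problems among those where every shifted system is solved in $m$ steps. In exact arithmetic these turn out to be easy, even without symmetry. The subspace below is a second-order Krylov subspace in the sense of [2].

**Proposition 5.** *Let $(A,M)$ be a regular pencil and $P$ nonsingular. Suppose that the minimal polynomial of $T(z)$ has degree at most $m$ for every $z$. Let $\lambda\ne0$ be a simple eigenvalue with right and left eigenvectors $x,y$, and let $y^HPb\ne0$. Define*

$$v_{-1}=0,\qquad v_0=b,\qquad\delta Pv_{j+1}=Av_j-Mv_{j-1}.$$

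*Then $\operatorname{dist}(x,\operatorname{span}\{v_0,\dots,v_{2m-2}\})=O(\delta)$ as $\delta\to0$.*

*Proof.* Let $p(\mu,z)$ be the monic minimal polynomial of $T(z)$ over $\mathbb C(z)$, of degree $k\le m$ in $\mu$. It divides the characteristic polynomial, so it is a polynomial in both variables. Its roots are $O(|z|)$ at infinity, so its total degree is $k$. Hence $(\mu I-T(z))w(\mu,z)=p(\mu,z)b$ for a vector polynomial $w$ of total degree at most $k-1$.

The series $v(z)=\sum v_jz^j$ satisfies $(\delta I-zT(z))v(z)=\delta b$. Therefore

$$z^kp(\delta/z,z)\,v(z)=\delta z^{k-1}w(\delta/z,z).$$

The scalar factor on the left is a polynomial, and the right side is a polynomial of degree at most $2k-2$. Comparing coefficients shows that $w(\delta/\lambda,\lambda)$ lies in the stated span.

Finally, $\lambda$ is a simple root of $p(0,z)$, and the residue of $T(z)^{-1}b$ at $\lambda$ is a nonzero multiple of $x$. So $w(0,\lambda)$ is a nonzero multiple of $x$. □

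In the problems of the next section the clustering is therefore tied to the unknown shift $\lambda$.

## 4 The lower bound

The proof follows *chains*, that is, sequences $v,(A-zM)v,(A-zM)^2v,\dots$ that lie almost in the span of the queried vectors. It has two parts.

- If there is no long and accurate chain for $z=\lambda$, then the next $m/100$ products reveal only a limited number of digits of $\lambda$ (Sections 4.2 and 4.3).
- A given number of products can create long and accurate chains only near a few shifts (Section 4.4). By the first part, these shifts are unlikely to be very close to $\lambda$.

An induction in Section 4.5 combines the two.

Throughout this section $m$ is large, and $c,C$ denote positive absolute constants. The letter $K$ denotes a quantity depending only on $m$, with $1\le K\le\exp(m^C)$. All three may change from line to line.

### 4.1 The family of problems

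Put $n=m^4+1$, $J=\lfloor m/100\rfloor$ and $d=10J$. Let $E_+$ and $E_-$ be complementary diagonal projectors of ranks $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.

Let $D$ be diagonal with the simple eigenvalue $\mu_0=-1$, whose unit eigenvector is $e_0$, and with the eigenvalues $\mu_i=(i-1)/m$, $1\le i\le m$, each of multiplicity $m^3$. Note that $\mu_1=0$.

Draw independently a Haar unitary matrix $Q$, a uniform $\lambda\in[1,2]$ and a standard complex Gaussian vector $g$. Set

$$H=QDQ^H,\qquad M=E_++2E_-,\qquad A=H+I+\lambda M,\qquad b=Q(e_0+g/n).$$

The smallest eigenvalue of (1) is $\lambda$, with eigenvector $x=Qe_0$, and $\lambda_2-\lambda\ge1/2$. Properties 1–3 of Theorem 3 follow, and property 4 follows from Markov's inequality.

Let $F_i$ be the spectral projector of $H$ for $\mu_i$. For $z\in[1,2]$ put

$$H_z=A-I-zM.$$

Then $H_\lambda=H$, $\|H\|=1$ and $\|H_z\|\le3$.

By conditioning on the seed we may assume that the algorithm is deterministic. We may also assume that it makes exactly $N\le m^2$ products, with orthonormal $q_1,\dots,q_N$. Define

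$$V_t=\operatorname{span}\{q_1,\dots,q_t\},\qquad W_t=\operatorname{span}\{E_\pm b,\ E_\pm q_j,\ E_\pm Aq_j:\ j\le t\},$$

and $W_{-1}=\{0\}$. The space $W_t$ is invariant under $E_\pm$ and contains $V_t$ and $H_zV_t$ for all $z$. The *transcript at time $t$* consists of $b$ and the first $t$ products.

**Lemma 6** (General position). *With probability $1-O(1/m)$ there is a subspace $\mathcal G$ with the following properties.*

- **(G1)** *For all $t\le N$, we have $q_t\in\mathcal G+HV_{t-1}$ and $W_t\subset\mathcal G+HV_t$.*
- **(G2)** *$\|F_iu\|\ge\|u\|/K$ for $u\in\mathcal G$ and $1\le i\le m$.*
- **(G3)** *For $-1\le s<t\le N$, either sign and $w\in E_\pm W_t$, we have $\operatorname{dist}(w,W_s)\le K\operatorname{dist}(F_1w,F_1W_s)$.*

*Proof.* Condition on $\lambda$ and $g$. We reveal $Q^H$ on a growing subspace $\mathcal U$ by two kinds of moves. Their conditional distributions follow from the invariance of Haar measure.

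- A *forward move* takes a known unit vector $u\perp\mathcal U$ and reveals $Q^Hu$. This is uniform on the unit sphere of $(Q^H\mathcal U)^\perp$.
- A *backward move* takes a known unit vector orthogonal to $Q^H\mathcal U$ and reveals its image $h$ under $Q$. This is uniform on the unit sphere of $\mathcal U^\perp$.

In each case $u$ or $h$ is then added to $\mathcal U$. Before every backward move, $\mathcal U$ will be invariant under $E_\pm$. After it we put $\alpha_\pm=\|E_\pm h\|$ and $e_\pm=E_\pm h/\alpha_\pm$, and make a forward move with $u=\alpha_-e_+-\alpha_+e_-$. This restores the invariance, and

$$e_+=\alpha_+h+\alpha_-u,\qquad e_-=\alpha_-h-\alpha_+u.\tag{6}$$

We start with the backward move that reveals $b$ and its accompanying forward move. Then $\mathcal U=W_0$.

If $\mathcal U=W_{t-1}$, then $q_t$ is known. We make forward moves with the normalized components of $E_+q_t$ and $E_-q_t$ orthogonal to $\mathcal U$, omitting any that vanish. Now $DQ^Hq_t$ is known. If it is not in $Q^H\mathcal U$, a backward move reveals $Hq_t$. After the accompanying forward move, $\mathcal U=W_t$.

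Let $\mathcal G$ be spanned by $b/\|b\|$ and the vectors $u$ of all forward moves. These vectors are orthonormal, and (G1) holds by induction.

We always have $\dim\mathcal U\le4N+2<m^3$. So $\mathcal U^\perp$ meets each $\operatorname{ran}F_i$ with $i\ge1$, and each $\operatorname{ran}E_\pm$, nontrivially. In complex dimension at most $n$, the projection of a uniform unit vector onto a fixed nonzero subspace has norm below $1/n$ with probability at most $1/n$. Moreover, $\operatorname{dist}(F_iu,F_i\mathcal U)$ is the norm of the projection of $u$ onto $\operatorname{ran}F_i\cap\mathcal U^\perp$. A union bound over $O(Nm)$ events shows that, with probability $1-O(1/m)$, all moves satisfy

$$\alpha_\pm\ge1/n,\qquad\operatorname{dist}(F_iu,F_i\mathcal U)\ge1/n\quad(1\le i\le m).\tag{7}$$

With the same probability, $\|F_ib\|\ge n^{-3}\|b\|$ for all $i\ge1$.

Now consider a matrix whose columns have norm at most $1$, each at distance at least $n^{-3}$ from the span of its predecessors. Comparing its volume with its norm shows that its smallest singular value is at least $n^{-4n}$. Applied to the images under $F_i$ of the basis of $\mathcal G$, this gives (G2).

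The construction also yields an orthonormal basis of $E_\pm W_t\ominus E_\pm W_s$. By (6) and (7), each basis vector is an element of the current $\mathcal U$ plus a multiple, of modulus at least $1/n$, of a forward vector. Its image under $F_1$ is therefore at distance at least $n^{-2}$ from the span of $F_1W_s$ and the images of its predecessors. The same singular value bound gives (G3). □

### 4.2 What can be computed in one round

For $p\ge1$ define

$$\sigma_p(V,z)=\min\Bigl\{\Bigl(\sum_{j=1}^{p-1}\|H_zv_j-v_{j+1}\|^2\Bigr)^{1/2}:\ v_j\in V,\ \sum_{j=1}^p\|v_j\|^2=1\Bigr\}.$$

We replace this value by $1$ if it exceeds $1$ or if $V=\{0\}$. Thus $\sigma_p(V,z)$ is small when $V$ nearly contains a chain of length $p$ for the shift $z$.

Let $\mathcal Z(V)$ be the real space of Hermitian matrices $Z$ with $u^HZu'=0$ for all $u,u'\perp V$. Knowing $A$ on $V$ is the same as knowing the Frobenius projection of $A$ onto $\mathcal Z(V)$. Put

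$$\beta(V)=\min\{\|ZH-HZ\|_F:\ Z\in\mathcal Z(V),\ \|Z\|_F=1\}.$$

For $s<t$ we call $z$ *$\Lambda$-regular for $(s,t)$* if the following inequalities hold for all $p\le d$, all $v_1,\dots,v_p\in V_t$ with $v_{p+1}:=0$, all unit vectors $(c_j)\in\mathbb C^p$ and both signs:

$$\operatorname{dist}(v_1,V_s)\le\Lambda\sum_{j=1}^p\operatorname{dist}(H_zv_j-v_{j+1},W_s),\tag{R1}$$

$$\operatorname{dist}(v_1,V_s)\le\Lambda\operatorname{dist}(E_\pm H_zv_1,W_s),\qquad\|v_1\|\le\Lambda\|E_\pm H_zv_1\|,\tag{R2}$$

$$\|v_1\|\le\Lambda\Bigl(\Bigl\|\sum_{j=1}^pc_jv_j\Bigr\|+\sum_{j=1}^{p-1}\|H_zv_j-v_{j+1}\|\Bigr).\tag{R3}$$

For each $z$, both this property and $\sigma_p(V_t,z)$ are determined by the transcript at time $t$.

A *round* consists of $J$ consecutive products. The next lemma controls a whole round by the chains present at its beginning.

**Lemma 7** (One round). *Assume (G1)–(G3). Let $s+J\le N$ and $\sigma=\sigma_d(V_s,\lambda)>0$. Then $\lambda$ is $(K/\sigma)$-regular for $(s,s+J)$, and $\beta(V_{s+J})\ge\sigma^2/K$.*

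*Proof.* Write $V=V_{s+J}$ and $\mathcal X=\mathcal G+HV_s$. By (G1),

$$W_s\subset\mathcal X,\qquad V\subset\mathcal X+H\mathcal X+\dots+H^{J-1}\mathcal X.\tag{8}$$

*Step 1: replacement by eigenvectors.* Let $i\ge1$ and $a\perp(H-\mu_iI)V_s$. By (G2) there is $a'\in\operatorname{ran}F_i$ with $a'-a\perp\mathcal G$ and $\|a'\|\le K\|a\|$. The difference $a'-a$ is also orthogonal to $(H-\mu_iI)V_s$. If it is orthogonal to $\mathcal G+HV_{j-1}$ for some $j\le s$, then it is orthogonal to $q_j$ by (G1), and hence to $Hq_j$. By induction, $a'-a\perp\mathcal X$.

*Step 2: realization of sequences.* Let $\ell<11J$, and let $a_0,\dots,a_\ell$ have norm at most $1$ and satisfy

$$a_{j+1}-Ha_j\perp V_s\tag{9}$$

for $0\le j<\ell$. Let $\mathcal I\subset\{2,\dots,m\}$ have at least $42J$ elements, and put $F_{\mathcal I}=\sum_{i\in\mathcal I}F_i$. We claim that there is $w\in\operatorname{ran}F_{\mathcal I}$ with

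$$\|w\|\le K/\sigma,\qquad H^jw-a_j\perp\mathcal X\quad(0\le j\le\ell).\tag{10}$$

Let $\Pi$ be the orthogonal projector onto $V_s$, and consider the map

$$(\psi_1,\dots,\psi_{d-1})\mapsto\bigl(\Pi(\psi_j-H\psi_{j-1})\bigr)_{j=1}^d\in V_s^d,\qquad\psi_0=\psi_d=0.$$

Its adjoint sends $(v_j)$ to $(v_j-Hv_{j+1})_{j<d}$. After reversing the indices, we see that the adjoint is bounded below by $\sigma$. So the map has a right inverse of norm at most $1/\sigma$.

Applying this right inverse at both ends, we extend $(a_j)$ to a sequence that satisfies (9) for all $j\in\mathbb Z$. The extension is supported in $-d<j<\ell+d$ and has terms of norm at most $1/\sigma$. Then $\varphi(\mu)=\sum_ja_j\mu^{-j}$ satisfies $(H-\mu I)\varphi(\mu)\perp V_s$ for $\mu\neq0$. For $i\in\mathcal I$, let $\varphi_i\in\operatorname{ran}F_i$ be the replacement of $\varphi(\mu_i)$ from Step 1.

The nodes $\mu_i$, $i\in\mathcal I$, lie in $[1/m,1]$ and are at least $1/m$ apart. There are at least $2(\ell+d)+1$ of them. Solving a Vandermonde system gives weights $|c_i|\le K$ such that $\sum_ic_i\mu_i^k$ equals $1$ for $k=0$ and $0$ for $0<|k|\le\ell+d$. Then $w=\sum_ic_i\varphi_i$ satisfies (10).

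*Step 3: the bound on $\beta$.* Take $a_j=H^ja$ and $\ell=J-1$. By (8), for every unit vector $a$ there is $w\in\operatorname{ran}F_{\mathcal I}$ with

$$a-w\perp V,\qquad\|w\|\le K/\sigma.\tag{11}$$

Let $Z\in\mathcal Z(V)$, and put $Z_0=\sum_iF_iZF_i$ and $Z_1=Z-Z_0$. The eigenvalue spacing gives $\|Z_1\|_F\le m\|ZH-HZ\|_F$.

Fix $i\ge0$ and unit vectors $a,a'\in\operatorname{ran}F_i$. Choose disjoint sets $\mathcal I,\mathcal I'$ as in Step 2, neither containing $i$. Let $w,w'$ be the corresponding vectors in (11). Then

$$0=(a-w)^HZ(a'-w')=a^HZ_0a'+(a-w)^HZ_1(a'-w').$$

Hence $\|Z_0\|\le K\sigma^{-2}\|Z_1\|$, and $\beta(V)\ge\sigma^2/K$.

*Step 4: (R3).* Taking $a\in V$ in (11) gives $\|F_{\mathcal I}v\|\ge\sigma\|v\|/K$ for $v\in V$. Let $\deg f<d$ and $\|f\|=1$. By Lagrange interpolation, $|f(\mu_i)|\ge1/K$ at all but at most $d-1$ nodes. Choosing $\mathcal I$ among the good nodes gives

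$$\|f(H)v\|\ge\sigma\|v\|/K\qquad(v\in V).\tag{12}$$

For $f(\xi)=\sum c_j\xi^{j-1}$, the vector $f(H)v_1$ differs from $\sum c_jv_j$ by at most $d\sum_{j<p}\|Hv_j-v_{j+1}\|$. This proves (R3).

*Step 5: (R1).* Choose a unit vector $a\perp V_s$ with $a^Hv_1=\operatorname{dist}(v_1,V_s)$. The sequence

$$a_0=\dots=a_{p-1}=0,\qquad a_{p+j}=H^ja\quad(0\le j<J)$$

satisfies (9). By (8), the vector $w$ in (10) has $H^jw\perp W_s$ for $j<p$, and $H^pw-a\perp V$. Therefore

$$a^Hv_1=w^HH^pv_1=\sum_{j=1}^p(H^{p-j}w)^H(Hv_j-v_{j+1}),$$

and (R1) follows.

*Step 6: (R2).* Since $\mu_1=0$, we have $F_1E_\mp Hv_1=-F_1E_\pm Hv_1$. Applying (G3) to $E_\mp Hv_1$ gives

$$\operatorname{dist}(Hv_1,W_j)\le K\operatorname{dist}(E_\pm Hv_1,W_j),\qquad j\in\{s,-1\}.$$

For $j=s$, combine this with (R1) for $p=1$. For $j=-1$, combine it with (12) for $f(\xi)=\xi$. □

### 4.3 What the products reveal about the eigenvalue

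If $\beta(V_t)$ is not too small, a change of $\lambda$ can be concealed by a change of $Q$.

**Lemma 8** (Remaining uncertainty). *Let $0<\tau\le1$ and $\delta>0$. Let $Z\subset[1,2]$ be determined by the transcript at time $t$, with membership jointly Borel. Then*

$$\mathbb P\bigl(\beta(V_t)\ge\tau,\ \lambda\in Z,\ |Z|\le\delta\bigr)\le K\delta/\tau^2.$$

*Proof.* Given $(Q,\lambda)$, the vector $b$ is Gaussian with mean $x$ and covariance $n^{-2}I$. Its density is at most $e^2n^{2n}$ times the standard Gaussian density. At the cost of a factor $K$, we may therefore take $b$ independent of $(Q,\lambda)$, and then fix it.

*Fixed queries.* Let $V$ be spanned by fixed queries. Let $\Psi_V(Q)$ be the projection of $QDQ^H$ onto $\mathcal Z(V)$, in orthonormal coordinates. In the chart $Q=e^XQ_0$ with $X^H=-X$, the derivative $L$ of $\Psi_V$ at $X=0$ has the adjoint $Z'\mapsto Z'H-HZ'$. So the smallest singular value of $L$ is $\beta(V)$.

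On the open set $\{\beta(V)>0\}$, the coarea formula disintegrates Haar measure into measures on the fibres $\{\Psi_V=Y\}$, defined for every $Y$. Let $p_V(Y)$ be the total mass of such a fibre, and $p_V^\tau(Y)$ the mass of its part with $\beta(V)\ge\tau$. We claim that

$$p_V^\tau(Y)\le Kp_V(Y')\qquad\text{if }\|Y-Y'\|\le c\tau^2.\tag{13}$$

Take a chart centred at a point with $\beta(V)\ge\tau$, and put

$$\Phi(X)=L^\dagger\bigl(\Psi_V(e^XQ_0)-\Psi_V(Q_0)\bigr)+(I-L^\dagger L)X.$$

The second derivative of $\Psi_V$ is bounded by an absolute constant for $\|X\|_F\le1$. Hence $\|\Phi'-I\|\le1/2$ on a Frobenius ball $B_r$ with $r=c\tau$. So $\Phi$ is injective on $B_r$, and

$$\Phi(B_{r/6})\subset B_{r/4},\qquad B_{r/2}\subset\Phi(B_r).$$

In the coordinates $\Phi$, the map $\Psi_V$ is affine, and the density of Haar measure varies by a factor of at most $C^{n^2}$. If $\|Y-Y'\|\le\tau r/4$, translation by $L^\dagger(Y'-Y)$ carries the part of the fibre over $Y$ in $\Phi(B_{r/6})$ into the part of the fibre over $Y'$ in $\Phi(B_r)$. It changes the mass by at most the same factor.

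Now centre such charts at a maximal $c\tau$-separated subset of $\{\beta(V)\ge\tau\}$, with $c$ small enough that the small balls cover this set. By volume comparison, the large balls overlap at most $C^{n^2}$ times. Summation proves (13).

*Adaptive queries.* The $j$th product reveals the coordinates $Y_j$ of the projection of $A$ onto $\mathcal Z(V_j)\ominus\mathcal Z(V_{j-1})$, in an orthonormal basis chosen measurably. The vector $Y=(Y_1,\dots,Y_t)$ determines the transcript, and hence $V=V(Y)$ and $Z=Z(Y)$. Let $c_V(\lambda)$ be the coordinates of the projection of $I+\lambda M$.

Given $\lambda$, the law of $Y$ restricted to $\{\beta(V_t)>0\}$ has density $p_{V(Y)}(Y-c_{V(Y)}(\lambda))$. The same holds for $\{\beta(V_t)\ge\tau\}$ with $p^\tau$ in place of $p$. To see this, apply the coarea formula one block at a time. On the fibre given by $Y_1,\dots,Y_{j-1}$ the query $q_j$ is constant, and $\beta(V_j)>0$ implies $\beta(V_{j-1})>0$. The successive Jacobians multiply to the Jacobian for fixed queries.

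Since $\|c_V(\lambda)-c_V(\lambda')\|\le2\sqrt n\,|\lambda-\lambda'|$, averaging (13) over an interval of length $\tau^2/K$ gives

$$p_V^\tau(Y-c_V(\lambda))\le\frac K{\tau^2}\int_1^2p_V(Y-c_V(\lambda'))\,d\lambda'.$$

Integrate over $\lambda\in Z(Y)$, and then over those $Y$ with $|Z(Y)|\le\delta$. For each $\lambda'$, the density on the right has integral at most $1$ in $Y$. This proves the lemma. □

### 4.4 Chains for distinct shifts

The next lemma is deterministic. It is the only place where we use that $M$ is not a multiple of $P$.

**Lemma 9** (Few shifts can be served at once). *There is an absolute constant $C_1$ with the following property. Let $s<t$, and let $k,\nu,p'$ be positive integers with*

$$k\nu>t-s,\qquad p:=p'+\nu+2k\le d.$$

*Let $\Lambda\ge4^d$ and $0<\delta\le1$. If $z_1,\dots,z_k\in[1,2]$ are $\Lambda$-regular for $(s,t)$ and pairwise at least $\delta$ apart, then*

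$$\min_l\sigma_{p'}(V_s,z_l)\le(\Lambda/\delta)^{C_1k}\max_l\sigma_p(V_t,z_l).$$

*Proof.* Let $\eta$ be the maximum on the right. We may assume $\eta<(\delta/\Lambda)^{C_1k}$, since otherwise the right side is at least $1$.

*Step 1: left inverses.* We construct linear maps $B_\pm:\mathbb C^n\to V_t$ with

$$B_\pm=B_\pm E_\pm,\qquad B_\pm H_{z_1}v=v\ \ (v\in V_t),\qquad B_\pm W_s\subset V_s,\qquad\|B_\pm\|\le C\Lambda^2.\tag{14}$$

Let $L=E_\pm H_{z_1}$, and let $\Pi$ be the orthogonal projector onto $W_s^\perp$. By (R2), the restriction of $L$ to $V_s$ has a left inverse $L_1$ of norm at most $\Lambda$. Likewise, the restriction of $\Pi L$ to $V_t\ominus V_s$ has a left inverse $L_2$ of norm at most $\Lambda$. Since $LV_s\subset W_s$, the map

$$B_\pm=\bigl(L_2\Pi+L_1(I-LL_2\Pi)\bigr)E_\pm$$

satisfies (14).

Put $\zeta_l=z_1-z_l$, so that $H_{z_l}=H_{z_1}+\zeta_lM$. As $B_+M=B_+$ and $B_-M=2B_-$,

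$$B_+(H_{z_l}-\zeta_lI)v=v,\qquad B_-(H_{z_l}-2\zeta_lI)v=v\qquad(v\in V_t).\tag{15}$$

*Step 2: separating the chains.* For each $l$ choose a minimizing chain $v^l_1,\dots,v^l_p\in V_t$ in the definition of $\sigma_p(V_t,z_l)$. From $\|v^l_{j+1}\|\le3\|v^l_j\|+\eta$ we get

$$\|v_1^l\|\ge3^{-d}-\eta\ge1/\Lambda.$$

For $f(\xi)=\sum f_j\xi^j$ of degree below $p$, write $[f]_l=\sum f_jv^l_{j+1}\in V_t$. If $\deg f\le p-2$, then

$$\|H_{z_l}[f]_l-[\xi f]_l\|\le\eta\|f\|.\tag{16}$$

Let $\pi_l(\xi)=(\xi-\zeta_l)(\xi-2\zeta_l)$ and $\deg f\le p-3$. By (15) and (16), up to errors of norm at most $C\Lambda^4\eta\|f\|$,

$$B_+[\pi_lf]_l\approx[(\xi-2\zeta_l)f]_l,\qquad B_-[\pi_lf]_l\approx[(\xi-\zeta_l)f]_l,\qquad B_+B_-[\pi_lf]_l\approx[f]_l.$$

The map $\Theta_j=B_--B_+-\zeta_jB_+B_-$ therefore satisfies

$$\Theta_j[\pi_lf]_l\approx(\zeta_l-\zeta_j)[f]_l$$

with an error of the same size. It has norm at most $C\Lambda^4$ and maps $V_s$ into $V_s$. Applying $k-1$ such maps, in any fixed order, gives

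$$\Bigl\|\Bigl(\prod_{j\ne i}\Theta_j\Bigr)[\pi_l^{k-1}f]_l-\prod_{j\ne i}(\zeta_l-\zeta_j)\,[f]_l\Bigr\|\le(C\Lambda^4)^k\eta\|f\|\tag{17}$$

whenever $\deg(\pi_l^{k-1}f)<p$. The scalar factor vanishes for $l\ne i$, and has modulus at least $\delta^{k-1}$ for $l=i$.

*Step 3: counting dimensions.* Since $k\nu>\dim(V_t/V_s)$, there are polynomials $f_1,\dots,f_k$ of degree below $\nu$, not all zero, with

$$\sum_{l=1}^k[\pi_l^{k-1}\xi^{p'}f_l]_l\in V_s.$$

Normalize so that $\max_l\|f_l\|=\|f_i\|=1$. Applying $\prod_{j\ne i}\Theta_j$ and using (17), we obtain

$$\operatorname{dist}([\xi^{p'}f_i]_i,V_s)\le(\Lambda/\delta)^{Ck}\eta.$$

Put $u_j=[\xi^{j-1}f_i]_i$ for $1\le j\le p'$. By (16), these vectors form a chain for $z_i$ with errors at most $\eta$. Moreover, $H_{z_i}u_{p'}$ is within $(\Lambda/\delta)^{Ck}\eta$ of $V_s\subset W_s$. Applying (R1) to each tail $u_j,\dots,u_{p'}$ gives

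$$\operatorname{dist}(u_j,V_s)\le(\Lambda/\delta)^{Ck}\eta\qquad(1\le j\le p').$$

On the other hand, (R3) gives $\|u_1\|\ge\Lambda^{-2}-d\eta$.

The constants $C$ do not depend on $C_1$. If $C_1$ is large enough, the projections of the $u_j$ onto $V_s$ thus form a chain of norm at least $\Lambda^{-2}/2$ and error at most $(\Lambda/\delta)^{Ck}\eta$. Normalizing this chain proves the lemma. □

### 4.5 Proof of Theorem 3

Let $N=RJ$ with $1\le R\le J/16$, and write $V^r=V_{rJ}$. Choose $S_0=m^C$ such that $e^{S_0}$ exceeds $4^d$ and the quantities $K$ in Lemmas 7 and 8. Choose an absolute constant $\omega\ge2$ with

$$15C_1\sum_{i\ge0}4^i\omega^{-2^i}\le1,\tag{18}$$

and put $S_r=\omega^rS_0$.

Let $\mathcal E_r$ be the event that (G1)–(G3) hold and that

$$\sigma_d(V^j,\lambda)\ge e^{-S_j}\qquad(0\le j\le r).$$

By Lemma 6, $\mathbb P(\mathcal E_0)=1-O(1/m)$. We show that $\mathcal E_{r-1}\setminus\mathcal E_r$ has very small probability for $1\le r\le R$.

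*Regularity over several rounds.* On $\mathcal E_{r-1}$ we claim that

$$\beta(V^r)\ge e^{-3S_{r-1}},\qquad\lambda\text{ is }\Lambda_r\text{-regular for }(r'J,rJ)\text{ for all }r'<r,\tag{19}$$

where $\Lambda_r=e^{6S_{r-1}}$. The bound on $\beta$, (R3) and the second part of (R2) follow from Lemma 7 for the last round.

For (R1), let $\Delta$ be the sum on its right side, with $s=r'J$. Since $W_{r'J}\subset W_{(r-1)J}$, Lemma 7 applied to each tail shows that every $v_j$ is within $e^{2S_{r-1}}\Delta$ of $V^{r-1}$. Replace the $v_j$ by their projections onto $V^{r-1}$. This multiplies $\Delta$ by at most $1+2de^{2S_{r-1}}\le e^{3S_{r-1}}$. Repeating the step down to $V^{r'}$ gives (R1) with constant at most

$$\exp\Bigl(3\sum_{j<r}S_j\Bigr)\le\Lambda_r.$$

The first part of (R2) follows in the same way.

Put $\delta_r=e^{-9S_{r-1}}$. By (19) and Lemma 8, every set $Z$ determined at time $rJ$ satisfies

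$$\mathbb P\bigl(\mathcal E_{r-1},\ \lambda\in Z,\ |Z|\le2d\,\delta_r\bigr)\le e^{-S_0}.\tag{20}$$

*Tracing a chain back in time.* Fix $r\ge1$. We divide the past into blocks of doubling length. Let $r_i=\max\{r+1-2^i,0\}$, and let $i_*$ be the first index with $r_{i_*}=0$. Put $p_0=d$, and for $i<i_*$ define

$$k_i=\Bigl\lceil\min\bigl\{4^i,\sqrt{2^iJ}\bigr\}\Bigr\rceil,\qquad\nu_i=\lfloor2^iJ/k_i\rfloor+1,\qquad p_{i+1}=p_i-\nu_i-2k_i.$$

Then $k_i\nu_i>(r_i-r_{i+1})J$, and $\nu_i+2k_i\le2^{-i}J+6\sqrt{2^iJ}$. Since $2^i\le R\le J/16$ for $i<i_*$,

$$\sum_{i<i_*}(\nu_i+2k_i)\le2J+21\sqrt{RJ}<8J.$$

So all $p_i$ are positive, and $k_i\le d$. Define thresholds by

$$\eta_{i_*}=1,\qquad\eta_i=\eta_{i+1}\,(\delta_{r_i}/\Lambda_{r_i})^{C_1k_i}.$$

Let $Z_i$ be the set of $z\in[1,2]$ that are $\Lambda_{r_i}$-regular for $(r_{i+1}J,r_iJ)$ and satisfy

$$\sigma_{p_{i+1}}(V^{r_{i+1}},z)\ge\eta_{i+1},\qquad\sigma_{p_i}(V^{r_i},z)<\eta_i.$$

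This set is determined by the transcript at time $r_iJ$. By Lemma 9, it does not contain $k_i$ points that are pairwise at least $\delta_{r_i}$ apart. Hence $|Z_i|\le2k_i\delta_{r_i}$. As $\mathcal E_{r-1}\subset\mathcal E_{r_i-1}$, inequality (20) gives

$$\mathbb P(\mathcal E_{r-1},\ \lambda\in Z_i)\le e^{-S_0}.$$

Suppose that $\mathcal E_{r-1}$ holds and that $\lambda$ lies in no $Z_i$. We have $\sigma_{p_{i_*}}(\{0\},\lambda)=1$, and $\lambda$ has the required regularity by (19). Descending induction on $i$ gives $\sigma_d(V^r,\lambda)\ge\eta_0$. By (18),

$$\log\frac1{\eta_0}=15C_1\sum_{i<i_*}k_iS_{r_i-1}\le15C_1S_r\sum_{i\ge0}4^i\omega^{-2^i}\le S_r.$$

So $\mathcal E_r$ holds. It follows that $\mathbb P(\mathcal E_{r-1}\setminus\mathcal E_r)\le Re^{-S_0}$, and therefore $\mathbb P(\mathcal E_{R-1})=1-O(1/m)$.

*Conclusion.* Apply (20) with $r=R$ and $Z=[\hat\lambda-2\varepsilon,\hat\lambda+2\varepsilon]\cap[1,2]$. The algorithm succeeds with probability $O(1/m)$ whenever $\varepsilon\le\delta_R$, that is, whenever

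$$\log(1/\varepsilon)\ge9S_0\,\omega^{R-1}.$$

If $\log(1/\varepsilon)\ge(9S_0)^2$, this holds for

$$R=\Bigl\lfloor\min\Bigl\{\frac J{16},\ \frac{\log\log(1/\varepsilon)}{2\log\omega}\Bigr\}\Bigr\rfloor.$$

For large $m$ we have $R\ge1$ and $RJ\ge c\,m\min\{m,\log\log(1/\varepsilon)\}$. □

**Remark 10.** The proof allows the algorithm to know the $m$ cluster points and their multiplicities. The bound also applies to eigenvectors, since an eigenvector accurate to $c\sqrt\varepsilon$ yields the eigenvalue to accuracy $\varepsilon$ with one more product.

## 5 Conclusions

For admissible Hermitian definite problems at high accuracy, we have determined the worst-case cost of a preconditioned eigensolver, up to constants, in terms of the cost $m$ of the ideal linear solve. It is the smaller of the costs of two simple strategies. One repeats an inner solve of length $m$ about $\log\log(1/\varepsilon)$ times. The other treats all shifts at once with about $m^2/2$ products. No form of tuning, recycling or subspace acceleration improves on the better of the two by more than a constant factor in the worst case. The lower bound also holds for any larger class of pencils, including the non-Hermitian ones for which two-sided methods are designed.

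The result is asymptotic. Its constants have not been optimized, and it says nothing about the overhead at double precision. It is consistent with the near optimality observed in [12, 19], and it shows that a theorem about this behaviour needs assumptions beyond (3) or a factor that grows with the accuracy. Proposition 5 shows that termination at every shift, in the spirit of the preconditioners of [16], is one assumption that restores a cost linear in $m$.

The sharp constants, the range $\log(1/\varepsilon)<m^C$ and the dependence on $\kappa$ remain open.
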